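\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\DeclareMathOperator{\ran}{ran}

\newtheorem{Tm}{Theorem}[section]
\newtheorem{Pn}[Tm]{Proposition}
\theoremstyle{definition}
\newtheorem{Dn}[Tm]{Definition}
\newtheorem{Rk}[Tm]{Remark}
\numberwithin{equation}{section}

\keywords{non-commutative stochastic distributions, Wick product,
Sylvester equation, generalized inverse, state space similarity}
\subjclass{Primary: 15A24, 60H40. Secondary: 16W60, 93B17}
\title[Two-term equations over stochastic distributions]
{Two-term matrix equations over non-commutative stochastic
distributions and applications to linear systems}
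\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the equation $A_0XB_1-A_1XB_0+GU+VH=F$ in the unknowns
$X,U,V$, where the data are arbitrary rectangular matrices over the
non-commutative Kondratiev space with its Wick product. We prove that
if there is a formal solution, then there is a solution in the
Kondratiev space. It is given by a linear operator which multiplies
the Kondratiev index by at most a constant depending on the left-hand
side. Consequently, state space systems over this algebra which are
similar to every finite order are similar, and formal Wick roots of
distributions are distributions. The theorem fails if a third term in
$X$ is allowed.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to decide whether the linear matrix
equations of system theory, posed over the non-commutative Kondratiev
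space, can be solved as soon as they can be solved formally. This
space, denoted by $\widetilde{\mathcal S}_{-1}$, was introduced by
Alpay and Salomon \cite{AS} as a counterpart of the space
$\mathcal S_{-1}$ of white noise analysis; see \cite{HOUZ} for the
latter. They proposed it as a ring of coefficients for stochastic
linear systems. A Wick equation is usually solved in two steps: one
computes the chaos coefficients of the unknown, and then one estimates
them. When the averaged equation is uniquely solvable, the second step
follows from a V\r{a}ge type inequality. Many natural equations are
not of this kind. An example is the equation $AS=SA'$ for a change of
state coordinates. We ask whether the second step can then be an
obstruction.

The introduction has three parts. We first recall the space, then
discuss earlier work on formal and convergent solutions, and finally
state the main result.

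\subsection{The non-commutative Kondratiev space}
Let $\widetilde\ell$ be the free monoid on the letters
$z_1,z_2,\ldots$, and let $\alpha\mapsto(2\NN)^\alpha$ be the
multiplicative weight on $\widetilde\ell$ with value $2n$ at $z_n$. We
denote by $\cF$ the algebra of all formal series
$f=\sum_{\alpha\in\widetilde\ell}f_\alpha\alpha$ with complex
coefficients. Its product is the Wick product, which we write as
juxtaposition. The expectation $E[f]$ is the coefficient of the empty
word, and $o(f)$ is the length of a shortest word occurring in $f$.
Then $o(fg)=o(f)+o(g)$. For $p\in\NN=\{1,2,\ldots\}$ put
\[
\|f\|_p^2=\sum_{\alpha\in\widetilde\ell}|f_\alpha|^2(2\NN)^{-\alpha p}.
\]
These Fock space norms decrease with $p$, and
\[
\cA=\widetilde{\mathcal S}_{-1}
=\{f\in\cF:\|f\|_p<\infty\text{ for some }p\}.
\]
We use the following facts; see \cite[Theorem 4.1, Propositions 4.9
and 4.10]{AS}.

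\begin{Tm}[Alpay and Salomon]\label{tm:AS}
The number $\kappa=(\sum_\alpha(2\NN)^{-2\alpha})^{1/2}$ is finite, and
\begin{equation}\label{vage}
\|fg\|_q\le\kappa\|f\|_p\|g\|_q,\qquad
\|gf\|_q\le\kappa\|f\|_p\|g\|_q\qquad(q\ge p+2).
\end{equation}
An element $f$ of the algebra $\cA$ is invertible if and only if
$E[f]\ne0$. If $E[f]=0$ and $\phi$ is a power series with positive
radius of convergence, then $\phi(f)\in\cA$.
\end{Tm}

For a matrix, $\|\cdot\|_p$ is the Euclidean norm of the norms of its
entries, and \eqref{vage} remains true. Since $\cA$ is a local ring, a
square matrix over $\cA$ is invertible exactly when its expectation is.

\subsection{The commutative case and the one-sided case}
In finitely many commuting variables, formal solutions of a linear
system with convergent coefficients can be approximated by convergent
solutions. This is the faithful flatness of the completion of a
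Noetherian local ring, and Artin \cite{Artin} extended it to nonlinear
systems. For the related problem of holomorphic similarity of matrices
we refer to \cite{Wasow}.

In non-commuting variables the rings are not Noetherian, and the
substitute is Cohn's theory of semifirs \cite{Cohn}. For finitely many
variables, Klep, Vinnikov and Vol\v ci\v c \cite{KVV} showed that the
convergent free series form a semifir. Augat, Martin and Shamovich
\cite{AMS} proved the same for series with radius of convergence at
least a given number. They also showed that finitely generated
one-sided ideals of these rings are closed, and that the embeddings
into the formal series preserve inner rank. This is the closest
earlier work known to us. It concerns one-sided relations such as
$AX=F$. The map $X\mapsto AX-XB$ is in general a module homomorphism
on neither side, and we know of no convergence theorem for it with
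arbitrary $A$ and $B$, even in two variables.

\subsection{The two-sided case and an outline of the paper}
Our main result is the following. No assumption is made on ranks or
spectra, and the pencils $A_0-tA_1$ and $B_0-tB_1$ may be singular.

\begin{Tm}\label{tm:main}
Let $A_0,A_1\in\cA^{m\times k}$ and $B_0,B_1\in\cA^{l\times n}$. Let
$G$ be a matrix over $\cA$ with $m$ rows, and $H$ a matrix over $\cA$
with $n$ columns. For matrices $X,U,V$ over $\cF$ put
\begin{equation}\label{eq:T}
T(X,U,V)=A_0XB_1-A_1XB_0+GU+VH.
\end{equation}
Then there is a $\CC$-linear map $T^-$, from $\cF^{m\times n}$ to the
domain of $T$, with the following properties.
\begin{enumerate}[(a)]
\item $TT^-T=T$.
\item Each coefficient of $T^-F$ depends on only finitely many
coefficients of $F$.
\item There are $c\in\NN$ and constants $C_p$ such that
$\|T^-F\|_{cp}\le C_p\|F\|_p$ for all $p\in\NN$ and all $F$.
\end{enumerate}
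In particular, if $F\in\cA^{m\times n}$ and $T(X,U,V)=F$ has a
solution over $\cF$, then $T^-F$ is a solution over $\cA$.
\end{Tm}

This includes the Sylvester equation $AX-XB=F$ and the Stein equation
$X-AXB=F$. Two elementary examples (Proposition \ref{pn:sharp}) show
that a multiplicative loss of index cannot be avoided in general, and
that a third term in $X$ cannot be allowed.

The proof rests on the fact that operations at the left end of a word
and operations at its right end commute up to finite rank. Section 2
sets up this calculus. Section 3 gives a finite procedure which
reduces the pencils. In Section 4 we treat the resulting Sylvester
operator and prove Theorem \ref{tm:main}. Section 5 contains the
applications.

\section{Generalized inverses and backward shifts}

By a \emph{space} we mean a finite direct sum of copies of $\cF$ and
$\CC$, with the topology of coefficientwise convergence. On $\CC$ each
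norm $\|\cdot\|_p$ is the absolute value. An \emph{operator} is a
continuous linear map between spaces, that is, a linear map with
property (b) of Theorem \ref{tm:main}. It is determined by its values
on finite sums of words. We write $\|T\|_p$ for the operator norm
associated with $\|\cdot\|_p$. Empty matrices are allowed throughout.

\begin{Dn}
An operator $T$ is \emph{admissible} if there are $c\in\NN$ and
constants $C_p$ with $\|Tf\|_{cp}\le C_p\|f\|_p$ for all $p$ and $f$.
A \emph{germ} is a formal series $t^{-r}\sum_{j\ge0}T_jt^j$ of
operators, in a central variable $t$, such that for some $K\geq 1$ and
$p_0$,
\begin{equation}\label{eq:germ}
\|T_j\|_p\le K^{p(j+1)}\qquad(j\ge0,\ p\ge p_0).
\end{equation}
\end{Dn}

It suffices to check admissibility for $p\ge p_0$, since $c$ can be
replaced by $cp_0$. Both classes are closed under sums, products and
the formation of block matrices. A germ $I+\sum_{j\ge1}T_jt^j$ is
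invertible as a germ, because the $j$-th coefficient of its formal
inverse has norm at most $2^jK^{2pj}$. The germs from $\CC$ to $\CC$
form the field of convergent Laurent series.

The following terms will be used within either class. We say that $T$
is \emph{regular} if $TT^-T=T$ for some $T^-$ in the class, and that
$T'$ \emph{factors through} $T$ if $T'=TS$ for some $S$ in the class.
We say that $T$ has \emph{finite rank} if it is a product of two
members of the class whose intermediate space is some $\CC^r$.
Equality modulo finite rank is denoted by $\equiv$; it is compatible
with sums and products. Regularity is preserved by multiplication by
an invertible factor on the right, or by a left invertible factor on
the left. Theorem \ref{tm:main} says that \eqref{eq:T} is a regular
admissible operator.

\begin{Pn}\label{pn:reg}
In either class the following hold.
\begin{enumerate}[(a)]
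\item If $T\Theta T\equiv T$ for some $\Theta$, then $T$ is regular.
\item Let $T'$ be regular and factor through $T$. If
$T-T\Theta T\equiv T'S$ for some $\Theta$ and $S$, then $T$ is
regular. In particular, if $T$ and $T'$ factor through each other and
one is regular, so is the other.
\end{enumerate}
\end{Pn}

\begin{proof}
(a) We use McCoy's identity \cite{BM}: if $J=T-T\Theta T$ and
$JJ^-J=J$, then $T^-=\Theta+(I-\Theta T)J^-(I-T\Theta)$ satisfies
$TT^-T=T$. It is therefore enough to show that a product $J=vw$ with
intermediate space $\CC^r$ is regular. We use induction on $r$. If
$J\ne0$, there are a vector $e$ consisting of a single word in a
single entry and a coefficient functional $\varphi$ such that
$\varphi Je\ne0$. This is an invertible scalar of the class. Put
$\Theta_1=e(\varphi Je)^{-1}\varphi$. Then $w\Theta_1v$ is an
idempotent $r\times r$ matrix of rank one over the field of scalars.
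Hence
\[
J-J\Theta_1J=v(I-w\Theta_1v)w
\]
is a product with intermediate space $\CC^{r-1}$. It is regular by
induction, and so is $J$ by McCoy's identity.

(b) We have $T-T\Theta T\equiv T'(T')^-(I-T\Theta)T$. Since $T'$
factors through $T$, part (a) applies.
\end{proof}

For a matrix $A$ over $\cA$ we write $L_AX=AX$ and $R_AX=XA$. By
\eqref{vage}, $\|L_A\|_p$ and $\|R_A\|_p$ are bounded uniformly for
large $p$. The \emph{backward shift}
$\partial_\alpha f=\sum_\beta f_{\alpha\beta}\beta$ acts on matrices
entry by entry. It satisfies
$\|\partial_\alpha\|_p\le(2\NN)^{\alpha p/2}$ and
\begin{equation}\label{eq:leib}
\partial_\alpha(fg)=(\partial_\alpha f)g
+\sum_{\alpha=\beta\gamma,\ \gamma\ne1}f_\beta\,\partial_\gamma g.
\end{equation}

\begin{Dn}
A \emph{left operator} is a finite sum
$\sum_\alpha L_{K_\alpha}\partial_\alpha$, where the $K_\alpha$ are
matrices over $\cA$ of the same size. It acts column by column, and we
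use the same symbol for any number of columns. A \emph{right operator}
is the mirror image of a left operator.
\end{Dn}

Here the mirror image is taken by reversing all words and transposing
all matrices. This reverses products and preserves norms, so every
statement below has a mirror version. Left and right operators are
admissible, and they are also constant germs. By \eqref{eq:leib}, a
product of left operators is a left operator. The same formula shows
that $\partial_\alpha R_B-R_B\partial_\alpha$ is the map
$X\mapsto\sum X_\beta\,\partial_\gamma B$, which has finite rank. Left
shifts commute with right shifts, and left multiplications commute
with right multiplications. Therefore
\begin{equation}\label{eq:comm}
\sigma\tau\equiv\tau\sigma
\quad\text{for every left operator $\sigma$ and right operator $\tau$.}
\end{equation}

For $A\in\cA^{m\times k}$ we denote by $\ran A\subseteq\cA^m$ and
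$\ker A\subseteq\cA^k$ its range and kernel over $\cA$. These are
right submodules. The next proposition adapts Cohn's method of
transductions \cite{Cohn} to $\cA$; compare \cite{KVV}. Regular rings
built from power series and shifts appear in \cite{AGP}.

\begin{Pn}\label{pn:one}
Let $A\in\cA^{m\times k}$.
\begin{enumerate}[(a)]
\item There is $S\in GL_k(\cA)$ such that $AS=(Y\ \ 0)$ and
$\Lambda L_Y=I$ for a left operator $\Lambda$. Hence there is a left
operator $L_A^-$ with $L_AL_A^-L_A=L_A$.
\item Finitely generated submodules of $\cA^m$ are free. Their finite
intersections, and their preimages under $A$, are finitely generated.
\item Every decreasing sequence of kernels of matrices with $k$
columns is eventually constant.
\item Every increasing sequence of submodules of $\cA^m$, each
generated by $k$ elements, is eventually constant.
\end{enumerate}
\end{Pn}

\begin{proof}
(a) We use induction on $k$, and may assume $A\ne0$. Let $\alpha$ be a
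shortest word occurring in $A$, say in row $i$, and put
$\theta y=\partial_\alpha y_i$ for a column $y$. By \eqref{eq:leib},
$\theta(Au)=(\theta A)u$ for all $u\in\cF^k$. The row $\theta A$ has
an invertible entry. Column operations therefore bring $A$ to the form
$(b\ \ A')$ with $\theta b=1$ and $\theta A'=0$. By induction we may
assume $A'=(Y'\ \ 0)$ with $\Lambda'L_{Y'}=I$. Take
\[
Y=(b\ \ Y'),\qquad
\Lambda y=\begin{pmatrix}\theta y\\ \Lambda'(y-b\,\theta y)\end{pmatrix},
\qquad L_A^-=L_S\begin{pmatrix}\Lambda\\0\end{pmatrix}.
\]

(b) By (a), the columns of $Y$ are a basis of $\ran A$, and the last
columns of $S$ are a basis of $\ker A$. The preimage of $\ran C$ under
$A$ is a projection of $\ker(A\ \ C)$, and its image under $A$ is
$\ran A\cap\ran C$.

(c) A kernel thus has the form $\ran N$, where $E[N]$ has independent
columns. If $\ran N'\subseteq\ran N$ are two kernels, then $N'=NC$ and
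$E[C]$ is injective. So either $N'$ has fewer columns than $N$, or $C$
is invertible and the kernels coincide.

(d) We use induction on $k$. Let $\cY_1\subseteq\cY_2\subseteq\cdots$
be such a sequence, not identically zero. Define $\theta$ as in (a)
from a shortest word occurring in the union. After discarding finitely
many terms, there is $b\in\cY_1$ with $\theta b=1$. Then
$\cY_j=b\cA+(\cY_j\cap\ker\theta)$. By the column operations in (a),
$\cY_j\cap\ker\theta$ is a submodule generated by $k-1$ elements, and
the induction hypothesis applies.
\end{proof}

\section{Deflation of pencils}

We call $\fa=(A_0,A_1,G)$ a left triple and $\fb=(B_0,B_1,H)$ a right
triple, and write the operator \eqref{eq:T} as a row,
\[
T(\fa,\fb)=(\delta,L_G,R_H),\qquad \delta X=A_0XB_1-A_1XB_0.
\]
Put $A(s)=A_0-sA_1$ and $B(s)=B_0-sB_1$. For every $s\in\CC$,
\begin{equation}\label{eq:shift}
\delta X=A(s)XB_1-A_1XB(s).
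\end{equation}
The following construction is modelled on Wong's sequences \cite{Wong}
and the staircase algorithm \cite{VD} for complex pencils. Here it has
to be shown both that it is compatible with $T(\fa,\fb)$ and that it
can be made to stop.

\begin{Dn}
Let $\cY\subseteq\cA^m$ be a finitely generated submodule containing
$\ran G$, and let
\[
\cU(\cY)=\{u\in\cA^k:A_0u\in\cY,\ A_1u\in\cY\}.
\]
Choose matrices $Y$ and $N$ whose columns are bases of $\cY$ and
$\cU(\cY)$. The \emph{restriction} $\fa|_\cY=(A_0',A_1',G')$ is
defined by $A_iN=YA_i'$ and $G=YG'$. The \emph{deflation} of $\fa$ at
$s\in\CC$ is its restriction to $\ran A(s)+\ran G$.
\end{Dn}

Up to the choice of bases, the deflation of $\fa|_\cY$ at $s$ is the
restriction of $\fa$ to $A(s)\,\cU(\cY)+\ran G$.

\begin{Pn}\label{pn:defl}
Let $\fa'$ be a deflation of $\fa$. For every right triple
$\fb=(B_0,B_1,H)$ there is a triple $\fb'=(B_0,B_1,H')$, with $H'$
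obtained by adding rows to $H$, such that $T(\fa,\fb)$ is regular
whenever $T(\fa',\fb')$ is.
\end{Pn}

\begin{proof}
By \eqref{eq:shift} we may assume that the deflation is at $0$. Thus
\[
\ran Y=\ran A_0+\ran G,\qquad \ran N=\{u:A_1u\in\ran Y\}.
\]
Consider the left module of all rows $v$ over $\cA$ such that $vB_0$
is a left linear combination of the rows of $H$. Let the rows of $M$
be a basis of it, write $MB_0=DH$, and put
$H'=\left(\begin{smallmatrix}H\\MB_1\end{smallmatrix}\right)$. Assume
that $T(\fa',\fb')$ is regular. Since $L_Y$ is left invertible,
\[
T_1=L_YT(\fa',\fb')=(\delta L_N,\ L_G,\ L_YR_H,\ L_YR_{MB_1})
\]
is regular. Put
\[
T=T(\fa,\fb),\quad T_2=(T_1,R_H),\quad
\pi=I-L_YL_Y^-,\quad \rho=I-R_HR_H^-.
\]
Here $\pi$ is a left operator and $\rho$ is a right operator.

\emph{Step 1: $T_2$ is regular.} Let
$\Theta_2=\left(\begin{smallmatrix}T_1^-(I-\pi)\\
R_H^-\pi\end{smallmatrix}\right)$. Since $\pi T_1=0$, we have
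$T_2\Theta_2T_1=T_1$. By \eqref{eq:comm}, $\pi R_H\equiv R_H\pi$ and
$(I-\pi)R_H\equiv L_YR_HL_Y^-$, and the last operator factors through
$T_1$. Hence
\[
T_2\Theta_2R_H\equiv(I-\pi)R_H+\pi R_H=R_H,
\]
and Proposition \ref{pn:reg}(a) applies.

\emph{Step 2: $T_2$ factors through $T$, and $\delta R_M$ factors
through $T_2$.} We have
\[
\delta(XM)=A_0XMB_1-(A_1XD)H.
\]
The first claim follows because $Y=A_0C+GC'$ for some matrices $C,C'$
over $\cA$. The second follows because $A_0=YC''$ for some $C''$.

\emph{Step 3: $T$ is regular.} Put $\sigma=\pi L_{A_1}$, and let
$\sigma'$ consist of the first $k$ components of $L^-_{(A_1\ Y)}$. For
$u\in\cA^k$, the column $\sigma u$ lies in $A_1u+\ran Y$, hence in
$\ran(A_1\ \ Y)$. Therefore
\[
A_1\sigma'\sigma u\in\sigma u+\ran Y=A_1u+\ran Y,
\]
that is, $u-\sigma'\sigma u\in\ran N$. So $I=\sigma'\sigma+L_N\nu$,
where $\nu=L_N^-(I-\sigma'\sigma)$. The mirror argument, with
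$\tau=\rho R_{B_0}$, gives right operators $\tau'$ and $\nu'$ such
that $I=\tau'\tau+R_M\nu'$. By \eqref{eq:comm},
\[
I\equiv\tau'\sigma'\sigma\tau+R_M\nu'\sigma'\sigma+L_N\nu.
\]
Since $\pi L_{A_0}$, $\pi L_G$ and $\rho R_H$ vanish, \eqref{eq:comm}
also gives $\pi\rho T\equiv(-\sigma\tau,0,0)$. Define
$\Theta F=(-\tau'\sigma'\pi\rho F,0,0)$. Then
\[
T-T\Theta T\equiv
(\delta R_M\nu'\sigma'\sigma+\delta L_N\nu,\ L_G,\ R_H).
\]
The right-hand side factors through $T_2$. By Steps 1 and 2 and
Proposition \ref{pn:reg}(b), $T$ is regular.
\end{proof}

We call $\fa$ \emph{reduced} if the complex matrix $E[(A(s)\ \ G)]$
has full row rank for some $s$, and hence for all but finitely many
$s$. Repeated deflation at one point need not become stationary: for
$\fa=(z_1,1,0)$ and $s=0$ it produces the submodules $z_1^j\cA$. We
therefore vary the point.

\begin{Pn}\label{pn:stop}
Every left triple can be made reduced by finitely many deflations.
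\end{Pn}

\begin{proof}
Let $\cM_s=\ran A(s)+\ran G$. By Proposition \ref{pn:one}(a), $\cM_s$
is the kernel in $\cA^m$ of a left operator
$\sum_{\alpha\in\Omega_s}L_{K_{s,\alpha}}\partial_\alpha$. There are
only countably many finite sets of words, so $\Omega_s$ is the same
set $\Omega$ for all $s$ in an infinite set $\Sigma\subseteq\CC$. Let
$K_s$ be the block row $(K_{s,\alpha})_{\alpha\in\Omega}$. Then
\[
\cM_s=\{y\in\cA^m:(\partial_\alpha y)_{\alpha\in\Omega}\in\ker K_s\}
\qquad(s\in\Sigma).
\]
Choose distinct points $s_1,s_2,\ldots$ in $\Sigma$, and put
$\cY_0=\cA^m$ and $\cY_j=\cM_{s_1}\cap\cdots\cap\cM_{s_j}$. By
Proposition \ref{pn:one}(c), the sequence
$\ker K_{s_1}\cap\cdots\cap\ker K_{s_j}$ is eventually constant. Hence
$\cY_{r+1}=\cY_r$ for some $r$. We claim that
\begin{equation}\label{eq:wong}
A(s_{j+1})\,\cU(\cY_j)+\ran G=\cY_{j+1}\qquad(j\ge0).
\end{equation}
The inclusion $\subseteq$ is clear. Conversely, let
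$y=A(s_{j+1})u+Gv$ belong to $\cY_j$, and let $i\le j$. Then
\[
(s_i-s_{j+1})A_1u=y-A(s_i)u-Gv\in\cM_{s_i}.
\]
So $A_1u$ and $A_0u=A(s_i)u+s_iA_1u$ lie in $\cM_{s_i}$. Thus
$u\in\cU(\cY_j)$, which proves \eqref{eq:wong}.

It follows that the deflations at $s_1,\ldots,s_r$ lead to
$\fa|_{\cY_r}=(A_0',A_1',G')$. By \eqref{eq:wong} with $j=r$, the
matrix $(A_0'-s_{r+1}A_1'\ \ G')$ is onto. So is its expectation.
\end{proof}

\section{The Sylvester operator and the proof of the main theorem}

Let $\cA\{t\}$ be the ring of series $\sum_{j\ge0}a_jt^j$ such that
$\|a_j\|_p\le K^{j+1}$ for some $p$ and $K$ and all $j$. By
\eqref{vage}, left and right multiplications by matrices over
$\cA\{t\}[t^{-1}]$ are germs. A germ without negative powers of $t$
maps matrices over $\cA\{t\}$ to matrices over $\cA\{t\}$. For
meromorphic generalized inverses in Banach spaces, of which the next
statement is an analogue, see \cite{BKL}.

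\begin{Pn}\label{pn:germ}
Let $P$ and $Q$ be matrices over $\cA\{t\}$. Then $(L_P,R_Q)$ is a
regular germ.
\end{Pn}

\begin{proof}
Consider all products $PM$ with entries in $\cA\{t\}$, where $M$ is
invertible over $\cA\{t\}[t^{-1}]$. By Proposition \ref{pn:one}(d) we
can choose $M$ so that the range of $(PM)(0)$ is maximal. By
Proposition \ref{pn:one}(a) we may assume that $PM=(P_1\ \ P_2)$,
where $P_2(0)=0$ and $\Lambda_0L_{P_1(0)}=I$ for a left operator
$\Lambda_0$. The germ
\[
\Lambda=(\Lambda_0L_{P_1})^{-1}\Lambda_0
\]
has no negative powers of $t$, and satisfies $\Lambda(0)=\Lambda_0$
and $\Lambda L_{P_1}=I$.

We claim that $P_2=P_1\Lambda(P_2)$. Otherwise
$P_2-P_1\Lambda(P_2)=t^jP_3$, with $P_3$ over $\cA\{t\}$ and
$P_3(0)\ne0$. Then $\Lambda(P_3)=0$, so $\Lambda_0(P_3(0))=0$. Since
$\Lambda_0$ is injective on $\ran P_1(0)$, a nonzero column of
$P_3(0)$ lies outside $\ran P_1(0)$. But $(P_1\ \ P_3)$ is one of the
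products under consideration, and this contradicts maximality.

After a column operation we therefore have $PM=(P_1\ \ 0)$. Put
\[
L_P^-=L_M\begin{pmatrix}\Lambda\\0\end{pmatrix},\qquad
\pi=I-L_PL_P^-=I-L_{P_1}\Lambda.
\]
Then $\pi L_P=0$, so $L_P$ is regular. By symmetry there is a germ
$R_Q^-$ with $R_QR_Q^-R_Q=R_Q$.

By \eqref{eq:leib}, $\Lambda_0$ commutes with $R_Q$ modulo germs of
finite rank. This property passes to products and inverses, so
$\pi R_Q\equiv R_Q\pi$. Let $\mathbf T=(L_P,R_Q)$ and
$\Theta=\left(\begin{smallmatrix}L_P^-\\R_Q^-\pi\end{smallmatrix}\right)$.
Then $\mathbf T\Theta L_P=L_P$ and
\[
\mathbf T\Theta R_Q=R_Q-\pi R_Q+R_QR_Q^-\pi R_Q\equiv R_Q.
\]
Proposition \ref{pn:reg}(a) completes the proof.
\end{proof}

We will substitute a matrix for $t$, and for this we need an estimate.
If $E[f]=0$, then $\|f\|_q\le2^{-(q-p)/2}\|f\|_p$ for $q\ge p$. Let
$A$ and $B$ be square matrices over $\cA$ with $E[A]^d=0$ and
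$E[B]^d=0$. By \eqref{vage}, $\|L_{A^d}\|_q$ and $\|R_{B^d}\|_q$ are
$O(2^{-q/2})$. Hence there is $K_1$ such that, for all large $q$ and
all $i+i'=j$,
\begin{equation}\label{eq:small}
o(A^iXB^{i'})\ge\frac jd-2,\qquad
\|A^iXB^{i'}\|_q\le K_1^j\,2^{-q(j/d-2)/2}\|X\|_q.
\end{equation}

\begin{Pn}\label{pn:nil}
Let $A,B,G,H$ be matrices over $\cA$, with $A$ and $B$ square and
$E[A]$ and $E[B]$ nilpotent. Then the admissible operator
\begin{equation}\label{eq:syl}
T(X,U,V)=AX-XB+GU+VH
\end{equation}
is regular.
\end{Pn}

\begin{proof}
Here $\delta X=AX-XB$, and for every $j$,
\begin{equation}\label{eq:tele}
A^jGU=GUB^j+\delta\Big(\sum_{i=0}^{j-1}A^iGUB^{j-1-i}\Big).
\end{equation}
As in Roth's treatment of the Sylvester equation \cite{Roth}, we
introduce a variable which separates the two sides. Let
\[
\mathbf T(Y,U,Z,V)=(A-tI)Y+GU+Z(tI-B)+VH.
\]
By Proposition \ref{pn:germ}, there are $r\ge1$ and a germ
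$\Theta=\sum_{j\ge0}\Theta_jt^j$ with
$\mathbf T\Theta\mathbf T=t^r\mathbf T$.

\emph{Step 1: there is an admissible $\Phi$ such that $T\Phi W=A^rW$
whenever $A^rW$ is in the range of $T$ over $\cF$.} For a matrix $W$
over $\cF$ write $\Theta_jW=(Y_j,U_j,Z_j,V_j)$, and put
\[
\Phi W=\sum_{j\ge0}\Big(A^jZ_j+\sum_{i=0}^{j-1}A^iGU_jB^{j-1-i},
\ \ U_jB^j,\ \ A^jV_j\Big).
\]
By \eqref{eq:small}, the $j$-th term contains only words of length at
least $j/d-3$. So $\Phi$ is a well defined operator. By
\eqref{eq:germ} and \eqref{eq:small}, for large $p$ and all $q\ge p$
the norm $\|\cdot\|_q$ of the $j$-th term is at most
\[
K_2^{j+1}\,2^{-q(j/d-3)/2}\,K^{p(j+1)}\|W\|_p,
\]
where $K,K_2\ge1$ do not depend on $j,p,q$. Choose $c\in\NN$ with
$2^{c/(2d)}\ge2KK_2$. For $q=cp$ these bounds form a geometric series
of ratio at most $1/2$. Thus $\Phi$ is admissible.

Suppose now that $A^rW=T(X,U,V)$. We have
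$T(X,U,V)=\mathbf T(X,U,X,V)$, and $A^rW-t^rW$ is $A-tI$ times a
polynomial in $t$. So $t^rW=\mathbf T\eta$ for a polynomial $\eta$
with coefficients over $\cF$. Applying $\mathbf T\Theta$ and dividing
by $t^r$ gives $\mathbf T\Theta W=t^rW$. With $Y_{-1}=Z_{-1}=0$, this
says that
\[
AY_j-Y_{j-1}+GU_j+Z_{j-1}-Z_jB+V_jH
\]
equals $W$ for $j=r$ and vanishes for all other $j$. Multiply on the
left by $A^j$ and sum over $j$. All sums converge coefficientwise, and
the terms containing the $Y_j$ cancel. We obtain
\[
A^rW=\sum_jA^jGU_j+\delta\Big(\sum_jA^jZ_j\Big)
+\Big(\sum_jA^jV_j\Big)H.
\]
By \eqref{eq:tele}, the right-hand side is $T\Phi W$.

\emph{Step 2: $(T,L_{A^r})$ is regular.} Let
\[
G_r=(G\ \ AG\ \cdots\ A^{r-1}G\ \ A^r),\qquad
\fa=(A,I,G_r),\qquad \fb=(B,I,H).
\]
By \eqref{eq:tele}, $(T,L_{A^r})$ and $T(\fa,\fb)$ factor through each
other. The submodules $\cY_j=\ran A^j+\ran G_r$ are invariant under
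$A$. Hence $\cU(\cY_j)=\cY_j$, and $A\cY_j+\ran G_r=\cY_{j+1}$. So $r$
deflations at $0$ lead from $\fa$ to its restriction $\fa'$ to
$\cY_r=\ran G_r$. The third matrix of $\fa'$ is onto, so it has a
right inverse over $\cA$. Therefore $T(\fa',\fb')$ is right
invertible, and in particular regular, for every $\fb'$. Proposition
\ref{pn:defl} shows that $T(\fa,\fb)$ is regular.

\emph{Step 3.} By Step 2 there are admissible $\Psi_1,\Psi_2$ such
that
\[
F=T\Psi_1F+A^r\Psi_2F
\]
for every $F$ in the range of $T$. For such $F$, the matrix
$A^r\Psi_2F$ is also in the range of $T$. By Step 1,
$F=T(\Psi_1+\Phi\Psi_2)F$. We take $T^-=\Psi_1+\Phi\Psi_2$.
\end{proof}

\begin{Pn}\label{pn:syl}
The operator \eqref{eq:syl} is regular without any assumption on
$E[A]$ and $E[B]$.
\end{Pn}

\begin{proof}
We first split $A$ according to the spectrum of $E[A]$. The norms
$|f|_p=\sum_\alpha|f_\alpha|(2\NN)^{-\alpha p/2}$ are
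submultiplicative, and $\|f\|_p\le|f|_p$ and
$|f|_{p+2}\le\kappa\|f\|_p$. So they define Banach algebras whose
union is $\cA$. Since $|A-E[A]|_p\to0$, for large $p$ the spectrum of
$A$ in the corresponding matrix algebra lies in disjoint small disks
around the eigenvalues $\lambda$ of $E[A]$. Let $e_\lambda$ be the
Riesz projections of $A$ for these disks. Then the $E[e_\lambda]$ are
the spectral projections of $E[A]$. The matrix
$S=\sum_\lambda e_\lambda E[e_\lambda]$ satisfies $E[S]=I$ and
$e_\lambda S=SE[e_\lambda]$. Thus $S^{-1}AS$ commutes with every
$E[e_\lambda]$.

We may therefore assume that $A=\bigoplus A^{(\lambda)}$ and
$B=\bigoplus B^{(\lambda)}$, where $A^{(\lambda)}-\lambda I$ and
$B^{(\lambda)}-\lambda I$ have nilpotent expectations, and some blocks
may be empty. The block $(\lambda,\mu)$ of the equation $T(X,U,V)=F$ is
\[
A^{(\lambda)}X_{\lambda\mu}-X_{\lambda\mu}B^{(\mu)}
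+G_\lambda U_\mu+V_\lambda H_\mu=F_{\lambda\mu}.
\]
For $\lambda=\mu$ the left-hand side is an operator $T_\lambda$
applied to $(X_{\lambda\lambda},U_\lambda,V_\lambda)$, and $T_\lambda$
is regular by Proposition \ref{pn:nil}. For $\lambda\ne\mu$,
\[
L_{A^{(\lambda)}}-R_{B^{(\mu)}}
=(\lambda-\mu)I+\big(L_{A^{(\lambda)}-\lambda I}-R_{B^{(\mu)}-\mu I}\big)
\]
has an admissible inverse. Indeed, by \eqref{eq:small} its Neumann
series converges coefficientwise, and in the norm $\|\cdot\|_q$ for
all large $q$. To define $T^-F$, put
$(X_{\lambda\lambda},U_\lambda,V_\lambda)=T_\lambda^-F_{\lambda\lambda}$
for each $\lambda$, and then solve the remaining equations for the
$X_{\lambda\mu}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tm:main}]
By Propositions \ref{pn:defl} and \ref{pn:stop} we may assume that
$\fa$ is reduced. Their mirror versions allow us to make $\fb$ reduced
as well. This only adds columns to $G$, so $\fa$ stays reduced. By
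\eqref{eq:shift}, with $s$ outside a finite set, we may then assume
that the expectations of
\[
\widetilde A_0=(A_0\ \ G)\qquad\text{and}\qquad
\widetilde B_0=\begin{pmatrix}B_0\\H\end{pmatrix}
\]
have full row rank and full column rank respectively. Put
$\widetilde A_1=(A_1\ \ 0)$ and
$\widetilde B_1=\left(\begin{smallmatrix}B_1\\0\end{smallmatrix}\right)$.
For a $2\times2$ block matrix $X$,
\[
\widetilde\delta X
:=\widetilde A_0X\widetilde B_1-\widetilde A_1X\widetilde B_0
=\delta X_{11}+GX_{21}B_1-A_1X_{12}H.
\]
So $T$ and $(\widetilde\delta,L_G,R_H)$ factor through each other.

We can complete $\widetilde A_0$ by constant rows, and
$\widetilde B_0$ by constant columns, to invertible matrices. Their
inverses $S$ and $S'$ satisfy $\widetilde A_0S=(I\ \ 0)$ and
$S'\widetilde B_0=\left(\begin{smallmatrix}I\\0\end{smallmatrix}\right)$.
Write $\widetilde A_1S=(A\ \ G_1)$ and
$S'\widetilde B_1=\left(\begin{smallmatrix}B\\H_1\end{smallmatrix}\right)$
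accordingly, with $A$ and $B$ square. Then
\[
\widetilde\delta(SZS')=Z_{11}B-AZ_{11}-G_1Z_{21}+Z_{12}H_1.
\]
Thus $T$ and the operator \eqref{eq:syl}, with $(G\ \ G_1)$ and
$\left(\begin{smallmatrix}H\\H_1\end{smallmatrix}\right)$ in place of
$G$ and $H$, factor through each other. Propositions \ref{pn:syl} and
\ref{pn:reg}(b) show that $T$ is regular.
\end{proof}

We now show that the form of the estimate and the number of terms
cannot be improved. We write $x=z_1$ and $y=z_2$.

\begin{Pn}\label{pn:sharp}
\begin{enumerate}[(a)]
\item For all $k,p\in\NN$ there is $F$ with $\|F\|_p<\infty$ such that
the scalar equation $x^kX-Xx+yU=F$ is solvable, but every solution has
$\|U\|_q=\infty$ for all $q<kp$.
\item The equation
\[
(x\ \ 0)\,X\,y-(y\ \ x)\,X+(0\ \ 2)\,X\,x=-y
\]
has a solution in $\cF^{2\times1}$ and none in $\cA^{2\times1}$.
\end{enumerate}
\end{Pn}

\begin{proof}
(a) Let $c_n=2^{knp/2}/(n+1)$ and $F=\sum_{n\ge0}c_nx^{kn}y$. Then
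$\|F\|_p<\infty$, and a solution is
\[
U=\sum_nc_nx^n,\qquad X=\sum_nc_n\sum_{i=0}^{n-1}x^{ki}yx^{n-1-i}.
\]
The functional which adds the coefficients of the words
$x^{ki}yx^{n-i}$, $0\le i\le n$, vanishes on $x^kX-Xx$ for every $X$.
Applying it to the equation shows that the coefficient of $x^n$ in $U$
is $c_n$ for every solution. Hence
$\|U\|_q^2\ge\sum_n2^{n(kp-q)}(n+1)^{-2}$.

(b) If $v$ and $w$ are the entries of $X$, the equation reads
$xvy-yv-xw+2wx=-y$. Let $v_n$ be the coefficient of $x^n$ in $v$, and
$w_{ij}$ that of $x^iyx^j$ in $w$. With commuting variables $s,t$ put
$\phi(t)=\sum v_nt^n$ and $\psi(s,t)=\sum w_{ij}s^it^j$. Comparing the
coefficients of the words $x^iyx^j$ gives
\[
1+s\phi(s)-\phi(t)=(s-2t)\psi(s,t).
\]
A series $\psi$ with this property exists if and only if
$\phi(t)=1+2t\phi(2t)$, that is, $v_n=2^{n(n+1)/2}$. These values,
with all other coefficients of $v$ and $w$ equal to zero, give a
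formal solution. They are forced in every solution, so $v\notin\cA$.
\end{proof}

\section{Applications to linear systems and to Wick roots}

Let $J_r$ be the ideal of $\cF$ consisting of the series in which only
words with $(2\NN)^\alpha>r$ occur. It has finite codimension, and
$J_1=\ker E$. We say that an equation holds \emph{to order $r$} if it
holds entrywise modulo $J_r$. For a linear equation this is a finite
linear system over $\CC$.

\begin{Tm}\label{tm:approx}
Let $T$ be as in Theorem \ref{tm:main}, let $F\in\cA^{m\times n}$, and
assume that $T\xi=F$ can be solved to every order. Then it has a
solution over $\cA$. Moreover, for every $r$ there is $r'$, depending
only on $T$ and $r$, such that every solution to order $r'$ is
congruent modulo $J_r$ to an exact solution over $\cA$. In particular,
the solutions over $\cA$ are coefficientwise dense in the formal
solutions.
\end{Tm}

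\begin{proof}
By Theorem \ref{tm:main}(b) there is $r'\ge r$ such that $T^-$ maps
matrices over $J_{r'}$ to matrices over $J_r$. Let $\xi$ be a solution
to order $r'$. Then
\[
F-TT^-F=(I-TT^-)(F-T\xi)
\]
has entries in $J_r$. Since $r$ is arbitrary, $F=TT^-F$. After
changing $\xi$ modulo $J_{r'}$, we may assume that its entries are
finite sums. Then $\xi+T^-(F-T\xi)$ is an exact solution over $\cA$,
and it is congruent to $\xi$ modulo $J_r$.
\end{proof}

The realizations considered in \cite[Section 5]{AS} have the form
$D+zC(I-zA)^{-1}B$, with matrices over $\cA$. The next theorem shows
that their similarity is decided in the finite dimensional algebras
$\cF/J_r$. Neither controllability nor observability is assumed.

\begin{Tm}
\begin{enumerate}[(a)]
\item Let $(A,B,C)$ and $(A',B',C')$ be systems over $\cA$ of the same
dimensions. If the equations
\[
AS=SA',\qquad B=SB',\qquad CS=C'
\]
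can be solved to every order with $E[S]$ invertible, then they have a
solution $S$ which is invertible over $\cA$. In particular, matrices
over $\cA$ which are similar over $\cF$ are similar over $\cA$.
\item Let $A_0,A_1,B_0,B_1\in\cA^{m\times k}$. If the equations
$A_0Y=ZB_0$ and $A_1Y=ZB_1$ can be solved to every order with $E[Y]$
and $E[Z]$ invertible, then they have a solution with $Y$ and $Z$
invertible over $\cA$.
\end{enumerate}
\end{Tm}

\begin{proof}
(a) The three equations are equivalent to the two-term equation
\[
\begin{pmatrix}A\\C\end{pmatrix}S\,(I\ \ 0)
-\begin{pmatrix}I\\0\end{pmatrix}S\,(A'\ \ B')
=\begin{pmatrix}0&-B\\C'&0\end{pmatrix}.
\]
Theorem \ref{tm:approx} with $r=1$ gives a solution over $\cA$ whose
expectation is invertible.

(b) Consider the equation
\[
\begin{pmatrix}A_0&0\\0&I\end{pmatrix}X
\begin{pmatrix}I&0\\0&B_1\end{pmatrix}
-\begin{pmatrix}0&I\\A_1&0\end{pmatrix}X
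\begin{pmatrix}0&I\\B_0&0\end{pmatrix}=0.
\]
If $Y$ and $Z$ are the diagonal blocks of $X$, the diagonal blocks of
the left-hand side are $A_0Y-ZB_0$ and $ZB_1-A_1Y$. The other blocks
vanish when $X$ is block diagonal. We apply Theorem \ref{tm:approx}
with $r=1$ to a block diagonal solution of sufficiently high order,
and keep the diagonal blocks of the exact solution.
\end{proof}

Cohn proved that the centralizer of a non-constant formal series is a
ring of formal power series in one element; see
\cite[Section 6.7]{Cohn}. Our theorem shows that for a distribution
this element can be chosen to be a distribution.

\begin{Tm}
Let $f\in\cA$ be non-constant. There is $g\in\cA$ with $E[g]=0$ such
that the centralizer of $f$ in $\cF$ is $\CC[[g]]$, and its
centralizer in $\cA$ consists of the series $\phi(g)$ with $\phi$
convergent. Furthermore, if $h\in\cF$ and $h^n\in\cA$ for some
$n\ge1$, then $h\in\cA$.
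\end{Tm}

\begin{proof}
We may assume $E[f]=0$. Let $\mathcal Z$ be the centralizer of $f$ in
$\cF$, and choose a nonzero $g\in\mathcal Z$ with $o(g)$ positive and
minimal. By Theorem \ref{tm:approx} for the equation $fX-Xf=0$, there
is an element of $\mathcal Z\cap\cA$ with the same coefficients as $g$
at the empty word and at one shortest word of $g$. So we may take
$g\in\cA$.

For completeness we give Cohn's argument that $\mathcal Z=\CC[[g]]$.
If $ab=a'b'\ne0$ and $o(a)\le o(a')$, then $a'\in a\cF$. Indeed, let
$\partial'$ be the right shift by a shortest word of $b'$. Since
$o(b)\ge o(b')$, the mirror version of \eqref{eq:leib} gives
$a\,\partial'b=a'\,\partial'b'$, and $\partial'b'$ is invertible. Now
let $0\ne u\in\mathcal Z$ with $E[u]=0$. For large $j$, the relations
$gf^j=f^jg$ and $uf^j=f^ju$ show that $f^j\in g\cF\cap u\cF$. Hence
$u=gu'$. Then $gfu'=gu'f$, so $u'\in\mathcal Z$. Iterating, we obtain
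$\mathcal Z=\CC[[g]]$.

If $\phi$ converges, then $\phi(g)\in\cA$ by Theorem \ref{tm:AS}.
Conversely, let $u=\sum\phi_jg^j$ belong to $\cA$. Take a left
operator $\Lambda$ with $\Lambda L_g=I$, and put
$\Theta v=\Lambda(v-E[v])$. Then $\phi_j=E[\Theta^ju]$, so
$|\phi_j|\le\|\Theta\|_p^j\|u\|_p$ for large $p$. Thus $\phi$
converges.

For the last claim we may assume that $h$ is non-constant. Then so is
$f=h^n$, and $h$ commutes with $f$. Hence $h=\psi(g)$ for a formal
series $\psi$ such that $\psi^n$ converges. It follows that $\psi$
converges, and $h\in\cA$.
\end{proof}

\begin{Rk}
The elements of $\cA$ which involve only $z_1,\ldots,z_d$ are the
series with $|f_\alpha|\le K^{|\alpha|+1}$ for some $K$, where
$|\alpha|$ is the length of $\alpha$. They form the ring of uniformly
analytic free germs at the origin studied in \cite{KVV,AMS}. Setting
$z_n=0$ for $n>d$ is a homomorphism which does not increase any of the
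norms. Composing $T^-$ with it shows that Theorem \ref{tm:main} and
the results of this section hold for that ring as well.
\end{Rk}

We have considered only linear equations. We do not know whether
formal solvability implies solvability over
$\widetilde{\mathcal S}_{-1}$ for the matrix Riccati equation
$XBX+AX-XD=C$.

\end{document}
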